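# Periodic Importance Sampling Gives SGD with Momentum a $1/T^4$ Rate on Smooth Strongly Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*—Importance sampling is usually expected to improve only the constants in the rate of stochastic gradient descent (SGD). We study how far it can go when combined with heavy-ball momentum, for an average of $n$ smooth convex functions that is $\mu$-strongly convex. Let $L$ be the mean smoothness constant, and let the number of epochs $K$ exceed a constant multiple of $L/\mu$. With one random permutation and a step-decay schedule, SGD with momentum has error $O(L\sigma_2^2/(\mu^2nK^4))$ plus an exponentially decaying term. Here $\sigma_2$ is the quadratic mean of the component gradient norms at the minimizer. We then give a periodic sampler that uses only observed gradient norms and costs $O(\log n)$ per step. Up to lower-order terms, it replaces $\sigma_2$ by the $2/5$-power mean of these norms, which can lower the bound by a factor of order $n^4$. We prove that this rate and the exponent $2/5$ are optimal in the worst case over all choices of examples, nonnegative weights and momentum coefficients in $[0,1]$ that do not overshoot on a scalar test quadratic. For constant parameters and unit weights, the $K^{-4}$ lower bound holds without the overshoot condition for the worst iterate of the last epoch.**

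## I. Introduction

Consider the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},\qquad n\ge2, \tag{1}$$

with smooth convex $f_i$ and $\mu$-strongly convex $F$. Liu, Wang, Li and So [1] sample examples in proportion to their recently observed gradient norms. Their scheme needs no individual Lipschitz constants, $O(n)$ extra memory and $O(\log n)$ extra work per step. For plain SGD they prove a constant-factor improvement of the $O(1/T)$ bound. They also propose a momentum version, SGDm-AIS, which performs well in their experiments but has no convergence theorem there.

With nonincreasing stepsizes, SGDm-AIS has the form

$$w_{k+1}=w_k+\beta_k(w_k-w_{k-1})-\gamma_k\nabla f_{i_k}(w_k),\qquad\beta_k\in[0,1],\ \gamma_k\ge0, \tag{2}$$

where $w_0=w_1$ and $\gamma_k$ includes the importance weight. We ask how fast (2) can converge, and which examples it should visit.

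Let $w^*$ minimize $F$, let $F^*=F(w^*)$, and write

$$a_i=\|\nabla f_i(w^*)\|,\qquad\sigma_r=\Big(\frac1n\sum_ia_i^r\Big)^{1/r},\qquad K=T/n,$$

where $T$ is the number of steps. Table I summarizes the upper bounds. Its first three rows are known rates, up to logarithms and for a common smoothness constant $L$.

**TABLE I: Leading term of $\mathbb E[F-F^*]$ for large $K$**

| Method | Error |
|---|---|
| SGD, uniform independent sampling | $\sigma_2^2/(\mu nK)$ |
| SGD, best independent importance sampling | $\sigma_1^2/(\mu nK)$ |
| Random reshuffling | $L\sigma_2^2/(\mu^2nK^2)$ |
| Momentum, one shuffle (Theorem 3(a)) | $L\sigma_2^2/(\mu^2nK^4)$ |
| Momentum, periodic importance sampling (Theorem 3(b)) | $L\sigma_{2/5}^2/(\mu^2nK^4)$ |

The last row visits example $i$ with a frequency that grows like $a_i^{2/5}$, in contrast to the classical rule $p_i\propto a_i$. Theorem 4 gives a matching lower bound for every method (2) that does not overshoot on a scalar quadratic of curvature $2\mu$. It holds even if the method knows the whole objective. Theorem 5 treats constant parameters with any amount of damping.

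These results concern the update (2). Methods that accumulate full gradients or store a gradient table converge linearly and lie outside this class.

### A. Related Works

Stationary importance sampling was analyzed in [2], [3]. El Hanchi and Stephens [4] attain the variance $\sigma_1^2$ using stale gradient norms and a tree data structure. These bounds decay as $1/T$.

Sampling without replacement gives $K^{-2}$. Mishchenko, Khaled and Richtárik [5] analyze it by comparing the iterates with a periodic sequence of points near $w^*$, and our proof uses a second-order version of this idea. In [6] they add importance resampling based on smoothness constants. Cha, Lee and Yun [7] show that the rate of random reshuffling is tight. They also show that, without momentum and with a constant stepsize, every choice of permutations has worst-case error $\Omega(L\nu^2/(\mu^2n^2K^2))$, where $\nu$ bounds $\|\nabla f_i-\nabla F\|$. GraB [8] matches this dependence on $n$ and $K$ up to a herding constant and logarithms. Theorem 3 shows that momentum breaks the $K^{-2}$ barrier.

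With independent samples, heavy-ball momentum need not improve on SGD [9]. The shuffling methods of [10], [11] refresh their momentum once per epoch. The closest work is by Shaw and Whalley [12], who view minibatching as a splitting integrator. They show that momentum with a symmetric, forward-then-reversed order lowers the stochastic gradient bias from second to fourth order in the integrator step. They give Lyapunov guarantees for smooth strongly convex objectives and argue that decreasing stepsizes then converge faster. The discovery of a fourth-order effect is theirs. We need no reversal, and we obtain a rate without logarithms that is sharp in $n$, $K$, $L$ and $\mu$. To our knowledge, the $2/5$ rule and both lower bounds are new.

Our sampler is a rotor walk [13] on a binary tree, and its variance calculation follows the idea of Owen's nested scrambling [14]. The averaged form of momentum in our proof is standard [15]. One-sided curvature has been used for shuffling lower bounds in [7], [16].

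## II. Periodic Importance Sampling

Throughout, $L$ is the mean of the smoothness constants $L_i$, and $\kappa=L/\mu$. The symbols $c,C$ denote positive absolute constants that may change from line to line.

### A. Momentum with a Periodic Schedule

A *schedule of period $P$* is a $P$-periodic sequence of indices $i_k$ and weights $s_k\ge0$ such that

$$\sum_{1\le k\le P:\ i_k=i}s_k=\frac Pn\qquad\text{for every }i. \tag{3}$$

One example is a repeated permutation, with $P=n$ and $s_k=1$.

Algorithm 1 runs the usual momentum update on such a schedule. Each new stage divides the stepsize by four and halves the friction $\alpha=1-\beta$, keeping the buffer. The absolute constants $c_0$ and $C_0$ are fixed in the proof of Theorem 2.

**Algorithm 1** SGD with momentum on a periodic schedule

1. **Input:** $w_1$, a budget $T$, a schedule of period $P$, and $L,\mu$.
2. Set $J=\lfloor T/P\rfloor$ and $q_t=2^{-t}c_0/\kappa$. For $t\ge1$, set $J_t=\lceil C_0/q_t\rceil$.
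3. Let $S$ be the largest integer with $J_1+\dots+J_S\le J/2$. Set $J_0=J-(J_1+\dots+J_S)$ and $v=0$.
4. **For** $t=0,\dots,S$, set $\alpha=q_t/P$ and $\gamma=\alpha^2/(32\mu)$. For the next $J_tP$ steps, do
$$v\leftarrow v+s_k\nabla f_{i_k}(w_k),\qquad w_{k+1}=w_k-\gamma v,\qquad v\leftarrow(1-\alpha)v.$$
5. **Output** the last iterate.

Since $\gamma$ never increases, this is an instance of (2). The final stepsize is of order $1/(\mu T^2)$, compared with $1/(\mu T)$ for SGD without momentum. A periodic schedule makes the iterates oscillate with an amplitude proportional to this stepsize, which explains the rate $T^{-4}$.

### B. Efficient Implementation of Sampling

Given positive probabilities $\bar p_i$, we build a schedule as follows.

1. By Kraft's inequality, there is a binary tree with example $i$ as a leaf at depth $\lceil\log_2(1/\bar p_i)\rceil$. Contract all nodes that have one child. Example $i$ then has a depth $d_i$, and $p_i:=2^{-d_i}$ satisfies $p_i\ge\bar p_i/2$ and $\sum_ip_i=1$.
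2. Give each internal node a left/right switch, initialized independently and uniformly.
3. At each step, follow the switches from the root to a leaf $i_k$, flipping every switch that is passed. Use the weight $s_k=1/(np_{i_k})$.

By induction, a node at depth $d$ is reached exactly once every $2^d$ steps. Hence (3) holds with $P=1/\min_ip_i$. We call this the *tree schedule*. It differs from tree sampling as in [1] by using alternating switches in place of fresh random choices.

### C. SGDm-PIS

The adaptive method has two phases, each with budget $T/2$.

**Phase 1.** Run Algorithm 1 on one uniformly random permutation. Let $\pi_i$ be the norm of the gradient of $f_i$ computed in the last epoch.

**Phase 2.** Starting from the resulting point, run Algorithm 1 on the tree schedule for

$$\bar p_i=\frac12\,\frac{\pi_i^{2/5}}{\sum_j\pi_j^{2/5}}+\frac1{2n}. \tag{4}$$

If $\pi=0$, take $\bar p_i=1/n$.

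Here $P\le4n$. The extra storage is $O(n)$ and the amortized extra work is $O(\log n)$ per step. No individual $L_i$ or $a_i$ is an input.

## III. Convergence Analysis

We make one assumption on the objective. All proofs are in the supplementary materials.

**Assumption 1.** *Each $f_i$ is convex with $L_i$-Lipschitz gradient, $L=\frac1n\sum_iL_i$, and $F$ is $\mu$-strongly convex.*

### A. Upper Bound on the Oscillation

Write $g_i=\nabla f_i(w^*)$. By (3), the vectors $s_kg_{i_k}$ sum to zero over a period. There is therefore a $P$-periodic sequence $\zeta$, unique up to an additive constant, with

$$\zeta_{k+1}-2\zeta_k+\zeta_{k-1}=-s_kg_{i_k}. \tag{5}$$

The role usually played by the variance is taken by

$$Z^2:=\|\zeta_1\|^2+\frac1P\sum_{k=1}^P\Big(1+\frac{s_kL_{i_k}}L\Big)\|\zeta_k\|^2. \tag{6}$$

By (3), $Z^2\le3\max_k\|\zeta_k\|^2$.

**Theorem 1.** *In each case below, $\zeta$ can be chosen to satisfy the stated bound.*

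*(a) For a repeated uniformly random permutation, $\mathbb E\max_k\|\zeta_k\|^2\le n^3\sigma_2^2/4$.*

*(b) For a tree schedule with $a_i\le\nu p_i^{5/2}$ for all $i$, $\mathbb EZ^2\le3\nu^2/n^2$.*

Among all probability vectors, $p_i\propto a_i^{2/5}$ allows the smallest $\nu$. This is the origin of (4).

### B. Convergence Bounds

Let $\Delta:=F(w_1)-F^*+\mu\sigma_2^2/L^2$. The following bound is deterministic.

**Theorem 2.** *Under Assumption 1, run Algorithm 1 on any schedule of period $P$ with $T\ge C\kappa P$. For any periodic solution of (5), every iterate $w_k$ of the last period, including the output, satisfies*

$$F(w_k)-F^*\le C\,\frac{L(Z^2+\|\zeta_k\|^2)}{\mu^2T^4}+C\Delta e^{-cT/(\kappa P)}.$$

Combining the two theorems gives the last two rows of Table I.

**Theorem 3.** *Suppose Assumption 1 holds and $K\ge C\kappa$.*

*(a) Algorithm 1 on one uniformly random permutation satisfies*

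$$\mathbb E\max_{k\text{ in the last epoch}}\big[F(w_k)-F^*\big]\le C\frac{L\sigma_2^2}{\mu^2nK^4}+C\Delta e^{-cK/\kappa}.$$

*(b) Let $\Lambda=\kappa\max_iL_i/(\mu K^4)$. The output $\hat w$ of SGDm-PIS satisfies*

$$\mathbb E\big[F(\hat w)-F^*\big]\le C\frac{L(\sigma_{2/5}^2+\Lambda\sigma_2^2)}{\mu^2nK^4}+C(1+\Lambda)\Delta e^{-cK/\kappa}.$$

The term containing $\Lambda\sigma_2^2$ is the cost of learning the norms, and it decays as $K^{-8}$. We always have $\sigma_{2/5}\le\sigma_2$. If only two norms are nonzero, then $\sigma_2^2/\sigma_{2/5}^2=(n/2)^4$.

### C. Lower Bounds

Some bound on $\beta_k$ is needed for a polynomial lower bound. Otherwise, $n$ tiny steps followed by one very large $\beta_k$ approximate a full gradient step arbitrarily well. Besides $\beta_k\le1$, we use the following condition.

**Definition 1.** *A sequence $(i_k,\gamma_k,\beta_k)_{k\le T}$ is* non-overshooting *if the solution of*

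$$h_{k+1}=h_k+\beta_k(h_k-h_{k-1})-2\mu\gamma_k\frac{L_{i_k}}Lh_k,\qquad h_0=h_1=1, \tag{7}$$

*stays positive.*

Thus, replaying the same steps on the scalar functions $\mu(L_i/L)h^2$ never crosses their minimizer. Oscillation in directions of larger curvature is allowed. For constant parameters and equal $L_i$, the condition holds when $2\mu\gamma<(1-\sqrt\beta)^2$, which is the overdamped range for curvature $2\mu$.

**Lemma 1.** *Every run of Algorithm 1 or SGDm-PIS is non-overshooting.*

**Theorem 4.** *Let $2\le N\le n$, $L\ge4\mu>0$ and $a,\Delta_0>0$. There is an instance in dimension $N+1$ that satisfies Assumption 1, with*

- *$a_i\le a$ and $L_i=nL/N$ for $i\le N$,*
- *$f_i\equiv0$ and $L_i=0$ for $i>N$,*
- *$F(w_1)-F^*=\Delta_0$,*

*and has the following property. For every $T\ge n\sqrt\kappa$ and every non-overshooting sequence of $T$ steps (2), every iterate satisfies*

$$F(w_l)-F^*\ge c\min\Big\{\Delta_0,\ \Big(\frac Nn\Big)^5\frac{La^2}{\mu^2nK^4}\Big\}. \tag{8}$$

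*The bound also holds for any weighted average of those iterates that lie within distance $a\sqrt N/(50n\mu)$ of $w^*$.*

The instance depends on neither $T$ nor the method, and the bound holds for each realization. It therefore covers randomized and adaptive samplers. There are three consequences for non-overshooting methods with $\kappa\ge4$ and $K$ large.

1. **The rate is optimal.** Taking $N=n$, the minimax error over instances with $\sigma_{2/5}\le a$ and initial gap at most $\Delta_0$ is $\Theta(La^2/(\mu^2nK^4))$.
2. **The exponent is optimal.** The instance has $\sigma_r^2\le(N/n)^{2/r}a^2$. Hence no upper bound with an absolute constant can use $\sigma_r$ with $r<2/5$ in place of $\sigma_{2/5}$.
3. **The bound is nearly optimal for every profile.** Let $a_1\ge\dots\ge a_n$ be any realizable norms. Since $a_1\le\sum_{i\ge2}a_i$, we have $\sum_ia_i^{2/5}\le2\ln n\cdot\max_{N\ge2}Na_N^{2/5}$. So on instances whose norms are bounded by this profile, (8) matches the leading term of Theorem 3(b) within a factor $O(\ln^5n)$.

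For constant parameters, the overshoot condition can be dropped if accuracy is required throughout the last epoch.

**Theorem 5.** *Take the instance of Theorem 4 with $N=n$, and let $T\ge n\sqrt\kappa$. For all constants $\gamma_k\equiv\gamma\ge0$ and $\beta_k\equiv\beta\in[0,1]$, and every sequence of indices,*

$$\max_{T+1-n\le k\le T+1}\big[F(w_k)-F^*\big]\ge c\min\Big\{\Delta_0,\ \frac{La^2}{\mu^2nK^4}\Big\}.$$

## IV. Conclusion

On smooth strongly convex finite sums with convex components, a periodic sampler lets ordinary momentum converge at the rate $K^{-4}$ once $K$ is large relative to $\kappa$. The relevant measure of noise is the $2/5$-power mean of the gradient norms at the minimizer, and a cheap sampler attains it from observed norms. Both conclusions are worst-case optimal among non-overshooting heavy-ball methods.

We have not determined whether a time-varying method that overshoots can do better at a single chosen iterate. The lower bounds also do not cover mini-batches or Nesterov's look-ahead. The constants are not optimized, and we report no experiments.

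## References

[1] H. Liu, X. Wang, J. Li, and A. M.-C. So. Low-cost Lipschitz-independent adaptive importance sampling of stochastic gradients. In *ICPR*, 2020.

[2] D. Needell, R. Ward, and N. Srebro. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. In *NIPS*, 2014.

[3] P. Zhao and T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. In *ICML*, 2015.

[4] A. El Hanchi and D. A. Stephens. Stochastic reweighted gradient descent. arXiv:2103.12293, 2021.

[5] K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. In *NeurIPS*, 2020.

[6] K. Mishchenko, A. Khaled, and P. Richtárik. Proximal and federated random reshuffling. arXiv:2102.06704, 2021.

[7] J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. In *ICML*, 2023.

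[8] Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. In *NeurIPS*, 2022.

[9] R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. In *ICLR*, 2018.

[10] T. H. Tran, L. M. Nguyen, and Q. Tran-Dinh. SMG: A shuffling gradient-based method with momentum. In *ICML*, 2021.

[11] T. H. Tran, K. Scheinberg, and L. M. Nguyen. Nesterov accelerated shuffling gradient method for convex optimization. In *ICML*, 2022.

[12] L. Shaw and P. A. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv preprint, 2025.

[13] A. E. Holroyd and J. Propp. Rotor walks and Markov chains. In *Algorithmic Probability and Combinatorics*, 2010.

[14] A. B. Owen. Scrambled net variance for integrals of smooth functions. *Annals of Statistics*, 25(4), 1997.

[15] O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *COLT*, 2021.

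[16] S. Rajput, A. Gupta, and D. Papailiopoulos. Closing the convergence gap of SGD without replacement. In *ICML*, 2020.

## Supplementary Materials

Put $\xi_k=\zeta_k-\zeta_{k+1}$. Then $\xi_k=\xi_{k-1}+s_kg_{i_k}$, and $\xi$ has mean zero over a period. In particular,

$$\|\xi_k\|\le\sum_{j=1}^Ps_ja_{i_j}=P\sigma_1\le P\sigma_2. \tag{9}$$

### A. Proof of Theorem 1

**(a)** Let $Y_j=g_{i_1}+\dots+g_{i_j}$. Then $\xi_j$ is $Y_j$ minus its mean over $j=1,\dots,n$. With the choice $\zeta_1=0$,

$$\max_k\|\zeta_k\|^2\le n\sum_{j=1}^n\|\xi_j\|^2\le n\sum_{j=1}^n\|Y_j\|^2.$$

Since $\sum_ig_i=0$, we have $\mathbb E\langle g_{i_j},g_{i_{j'}}\rangle=-\sigma_2^2/(n-1)$ for $j\ne j'$. Thus $\mathbb E\|Y_j\|^2=j(n-j)\sigma_2^2/(n-1)$. Summing gives the bound $n^2(n+1)\sigma_2^2/6\le n^3\sigma_2^2/4$.

**(b)** Consider an internal node $u$ of depth $d=d(u)$. Let $G_u^+$ and $G_u^-$ be the sums of the $g_i$ in its left and right subtrees. Set

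$$\delta_u=2^d(G_u^+-G_u^-)/n,\qquad A_u=\sum_{i\text{ below }u}a_i.$$

Let $\chi_u(k)$ be $+1$ or $-1$ if step $k$ leaves $u$ to the left or right, and $0$ if it does not reach $u$.

Attach to each node the vector $2^{\text{depth}}n^{-1}\sum_{i\text{ below}}g_i$. This vector is $0$ at the root and $g_i/(np_i)$ at leaf $i$. It changes by $\pm\delta_u$ on leaving $u$. Therefore $s_kg_{i_k}=\sum_u\chi_u(k)\delta_u$.

The sequence $\chi_u$ consists of pulses of alternating sign, spaced $2^d$ apart. Let $\tau_u$ equal $2^d\chi_u/4$ at these pulses and be linear between them. Its second difference is $-\chi_u$. Hence $\zeta_k=\sum_u\tau_u(k)\delta_u$ solves (5), and

$$\|\tau_u(k)\delta_u\|\le4^{d(u)}A_u/(4n).$$

The function $\tau_u$ depends only on the initial switches of $u$ and its ancestors. It changes sign when the initial switch of $u$ is flipped.

Fix $k$ and condition on $i_k=i$, an event of probability $p_i$. This fixes the initial switches on the path to $i$, and leaves the others independent and uniform.

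*Terms on the path.* The $p_j$ below $u$ sum to $2^{-d}$, so $A_u\le\nu2^{-5d/2}$. These terms are deterministic, and their sum has norm at most

$$\frac\nu{4n}\sum_{d\ge0}2^{-d/2}\le0.86\,\frac\nu n.$$

*Terms off the path.* Ordered by depth, these are martingale differences. Cauchy–Schwarz gives $A_u^2\le2^{-d}\nu^2\sum_{j\text{ below }u}p_j^4$. Their total second moment is therefore at most

$$\frac{\nu^2}{16n^2}\sum_jp_j^4\sum_{d<d_j}8^d\le\frac{\nu^2}{112n^2}.$$

Thus $\mathbb E[\|\zeta_k\|^2\mid i_k]\le\nu^2/n^2$. Since $\mathbb E[s_kL_{i_k}]=L$, definition (6) gives $\mathbb EZ^2\le3\nu^2/n^2$. ∎

### B. Proof of Theorem 2

Translate so that $w^*=0$, and let $D_i(w)=f_i(w)-f_i(0)-\langle g_i,w\rangle\ge0$. The average of the $D_i$ is $D:=F-F^*$. Every nonnegative $\ell$-smooth function $\phi$ satisfies

$$\|\nabla\phi\|^2\le2\ell\phi,\qquad\phi(x+x')\le2\phi(x)+\ell\|x'\|^2. \tag{10}$$

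**Step 1: removing the oscillation.** Fix a stage, and set

$$\beta=1-\alpha,\quad q=\alpha P,\quad\rho=1-\beta^P,\quad\eta=\frac{\gamma P}\alpha=\frac q{32\mu},\quad\varepsilon=\eta L,\quad b=L\gamma^2Z^2.$$

We take $c_0\le1/2$. Then $\varepsilon\le c_0/32$, $q\le32\varepsilon\le1/2$ and $q/2\le\rho\le q$.

Let $v_k$ be the buffer before step $k$. Define

$$x_k=w_k-\gamma\zeta_k,\qquad y_k=w_k-\frac\gamma\alpha(v_k-\xi_{k-1}),\qquad\hat f_k(x)=s_kD_{i_k}(x+\gamma\zeta_k).$$

Substituting the update rule gives

$$y_{k+1}=y_k-\frac\eta P\nabla\hat f_k(x_k),\qquad x_{k+1}=\beta x_k+\alpha(y_{k+1}-\gamma\zeta_k). \tag{11}$$

The function $\hat F=\frac1P\sum_{k=1}^P\hat f_k$ is the same in every period of the stage. It is nonnegative, convex and $L$-smooth. By (3), (6) and (10),

$$\hat F(0)\le b/2,\qquad\hat F\le2D+b,\qquad D\le2\hat F+b. \tag{12}$$

**Step 2: one period.** Let $(x,y)$ and $(x^+,y^+)$ be the values at the start and end of a period. Put

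$$u=y-x,\quad H=\hat F(x),\quad G=\nabla\hat F(x),\quad m=\sqrt{2LH},\quad W^2=\|u\|^2+\frac{H+b}\mu.$$

Strong convexity and (12) give $\|x\|\le2W$, so $\|y\|\le3W$. The definitions also give

$$\eta^2m^2\le\varepsilon qW^2,\qquad\gamma Z\le\sqrt{b/\mu}\le W,\qquad\eta m\gamma Z=\eta\sqrt{2Hb}\le qW\sqrt{b/\mu}. \tag{13}$$

By (10) and Cauchy–Schwarz, $\|G\|\le\frac1P\sum_k\|\nabla\hat f_k(x)\|\le m$.

Let $r$ be the largest value of $\|x_k-x\|$ in the period, including its end. From (11),

$$\|y_k-y\|\le\eta m+\varepsilon r,\qquad r\le q(\|u\|+\eta m+\varepsilon r+\gamma Z).$$

Hence $r\le6qW$. Moreover,

$$y^+=y-\eta G+e_1,\qquad x^+=x+\rho u+e_2,$$

where

$$\|e_1\|\le6\varepsilon qW,\qquad\|e_2\|\le q(\eta m+\gamma Z+6\varepsilon qW). \tag{14}$$

Consider the Lyapunov function $E=\|y\|^2+\|u\|^2+\frac{4\eta}\rho H$. It satisfies $E\le11W^2$ and $W^2\le8E+b/\mu$. Its three parts obey

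$$\begin{aligned}
\|y^+\|^2&\le\|y\|^2-2\eta\langle G,y\rangle+2\|y\|\|e_1\|+2\eta^2m^2+2\|e_1\|^2,\\
\|u^+\|^2&\le(1-\rho)\|u\|^2-2\eta(1-\rho)\langle G,u\rangle+2\|u\|(\|e_1\|+\|e_2\|)\\
&\qquad+3(\eta^2m^2+\|e_1\|^2+\|e_2\|^2),\\
\tfrac{4\eta}\rho\hat F(x^+)&\le\tfrac{4\eta}\rho H+4\eta\langle G,u\rangle+\tfrac8q\eta m\|e_2\|+\tfrac4q\varepsilon r^2.
\end{aligned}$$

The inner products with $G$ add up to $-2\eta\langle G,x\rangle+2\eta\rho\langle G,u\rangle$. By convexity and (12), the first of these is at most $-2\eta H+\eta b$. By (13), (14) and $q\le32\varepsilon$, the second and each remaining error term are at most $Cq(\sqrt\varepsilon\,W^2+W\sqrt{b/\mu})$. Finally,

$$2\eta H+\rho\|u\|^2\ge\frac q{16}\Big(W^2-\frac b\mu\Big).$$

Fix $c_0$ small enough and apply Young's inequality to obtain $E^+\le E-qW^2/32+Cqb/\mu$. Thus $E^+\le(1-cq)E+Cqb/\mu$. After $j$ periods of the stage,

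$$\mu W_j^2\le Ce^{-cqj}\mu W_0^2+Cb. \tag{15}$$

**Step 3: changing stages.** At a period boundary,

$$u=\gamma\zeta_1-\frac\gamma\alpha(v-\xi_0). \tag{16}$$

A stage change keeps $w$ and $v$, divides $\gamma$ by four, and halves $\gamma/\alpha$. In terms of the old $\gamma$, the new variables are

$$x'=x+\tfrac34\gamma\zeta_1,\qquad u'=\tfrac12u-\tfrac14\gamma\zeta_1.$$

By (10), (12) and $\|\zeta_1\|\le Z$, the change multiplies $W^2$ by at most $C$. At the start of the run $v=0$, so (9), (10), (12) and (16) give $\mu W^2\le C(\Delta+b)$.

**Step 4: combining stages.** Let $b_t=16^{-t}b_0$ be the value of $b$ in stage $t$. Let $U_t$ be $\mu W^2$ at the start of that stage's last period. By (15) and Step 3,

$$U_0\le C\Delta e^{-cT/(\kappa P)}+Cb_0,\qquad U_t\le Ce^{-cC_0}U_{t-1}+Cb_t.$$

Fix $C_0$ so that the coefficient of $U_{t-1}$ is at most $1/32$. Then

$$U_S\le C\Delta e^{-cT/(\kappa P)}+Cb_S.$$

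The maximality of $S$ gives $q_S\le C/J$. So the final stepsize satisfies $\gamma\le C/(\mu T^2)$, and $b_S\le CLZ^2/(\mu^2T^4)$.

In the last period, $Lr^2\le36\kappa q^2U_S\le CU_S$. Therefore

$$D(w_k)\le2D(x)+2Lr^2+2L\gamma^2\|\zeta_k\|^2\le CU_S+2L\gamma^2\|\zeta_k\|^2.$$

This proves the theorem. ∎

### C. Proof of Theorem 3

Part (a) follows from Theorems 1(a) and 2.

For (b), let $\epsilon_1$ be the bound from (a) for Phase 1, and let $\delta=\max_i|\pi_i-a_i|$. By (10),

$$\|\nabla f_i(w)-g_i\|^2\le2L_iD_i(w)\le2nL_iD(w).$$

Hence $\mathbb E\delta^2\le2n\epsilon_1\max_iL_i$. Subadditivity of $t\mapsto t^{2/5}$, together with (4) and $p_i\ge\bar p_i/2$, gives

$$a_i^{2/5}\le\pi_i^{2/5}+\delta^{2/5}\le4p_i\Big(\sum_j\pi_j^{2/5}+n\delta^{2/5}\Big)\le4np_i\big(\sigma_{2/5}^{2/5}+2\delta^{2/5}\big).$$

Conditionally on Phase 1, Theorem 1(b) thus applies with $\nu^2\le Cn^5(\sigma_{2/5}^2+\delta^2)$. At the output, $\zeta_k=\zeta_1$. Since $P\le4n$, Theorem 2 yields

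$$\mathbb E[F(\hat w)-F^*]\le C\frac{L\sigma_{2/5}^2}{\mu^2nK^4}+C\Lambda\epsilon_1+C(\epsilon_1+\Delta)e^{-cK/\kappa}.$$

As $K\ge\kappa$, we have $\epsilon_1\le C\Delta$. Substituting the value of $\epsilon_1$ into the middle term finishes the proof. ∎

### D. Proof of Lemma 1

Replay the run on the scalar functions of Definition 1. Then (11) holds with $\zeta=0$ and $x_k=h_k$. The first recursion becomes $y_{k+1}=y_k-\lambda_kx_k$, where $\lambda_k\ge0$ and the $\lambda_k$ sum to $2\mu\eta=q/16$ over a period.

Suppose $0<x/2\le y\le x$ at the start of a period. By induction, throughout the period,

$$0<y-qx/16\le y_k\le x_k\le x,\qquad y_k\le y.$$

In particular, $x^+\le(1-\rho)x+\rho y$. It follows that

$$y^+-x^+/2\ge(\rho/4-q/16)x\ge0.$$

So the hypothesis holds at the end of the period. A stage change halves $x-y$, and resetting the buffer sets $y=x$. Both preserve the hypothesis, which also holds initially. ∎

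### E. Proof of Theorem 4

The examples force a block of coordinates $x$ to oscillate. A further coordinate $z$ then records a positive average of $\|x\|$.

**Step 1: the instance.** Write $w=(x,z)\in\mathbb R^N\times\mathbb R$, and let $\mathcal K=\{(y,s):\|y\|\le s\}$. Define

$$\Phi(x,z)=\frac L4\|x\|^2+\frac\mu2z^2+\frac12\operatorname{dist}^2\Big(\big(\sqrt{L/2}\,x,\ \sqrt{2\mu}\,z\big),\ \mathcal K\Big).$$

Half the squared distance to a convex set is convex and $1$-smooth. Since $L\ge4\mu$, the function $\Phi$ is $L$-smooth and $\mu$-strongly convex, with minimum value $0$ at the origin. For $i\le N$, put

$$f_i(w)=\frac nN\Phi(w)+\langle g_i,x\rangle,\qquad g_i=a\Big(e_i-\frac1N\mathbf 1\Big).$$

Put $f_i=0$ for $i>N$. Then $F=\Phi$. Start from $w_1=(0,R)$, where $R>0$ and $\mu R^2/2=\Delta_0$.

The gradient of $\frac12\operatorname{dist}^2(\cdot,\mathcal K)$ at $(y,s)$ is

- $0$ if $s\ge\|y\|$,
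- $(y,s)$ if $s\le-\|y\|$,
- $\frac{\|y\|-s}2\,(y/\|y\|,-1)$ otherwise.

In all three cases,

$$\|\nabla_x\Phi\|\le L\|x\|,\qquad2\mu z-\partial_z\Phi\ge\tfrac12\sqrt{\mu L}\,\|x\|. \tag{17}$$

We will use the parameters

$$Q=\Big\lfloor\frac{N+2}4\Big\rfloor,\qquad\vartheta=\frac{a\sqrt{\lceil N/2\rceil}}n,\qquad\varrho=\frac{\vartheta Q^2}{64\mu T^2}.$$

They satisfy $Q\ge N/8$, $2Q-1\le N/2$, $L\varrho\le\vartheta/2$ and

$$L\varrho^2\ge c\Big(\frac Nn\Big)^5\frac{La^2}{\mu^2nK^4}. \tag{18}$$

**Step 2: a change of time.** By continuity we may assume that every $\beta_k$ is positive. Set

$$B_1=1,\qquad B_k=\beta_kB_{k-1},\qquad S_k=\sum_{j<k}B_j,\qquad M_k=\frac{\gamma_kL_{i_k}}{LB_k}.$$

Because $\beta_k\le1$, the sequence $B_k$ is nonincreasing. We regard sequences as piecewise linear functions of $S$. Their slopes and kinks are

$$\psi'_k=\frac{\psi_{k+1}-\psi_k}{B_k},\qquad\psi'_0=0,\qquad\psi''_k=\psi'_k-\psi'_{k-1}.$$

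Equations (2) and (7) become

$$x''_k=-M_k\Big(\nabla_x\Phi(w_k)+\frac Nng_{i_k}\Big),\qquad z''_k=-M_k\partial_z\Phi(w_k),\qquad h''_k=-2\mu M_kh_k.$$

Here $M_k=0$ when $i_k>N$.

The first iterate has $z_1=R$, so fix $2\le l\le T+1$. If $\psi_l=0$, summation by parts gives, for any sequence $y$,

$$\sum_{k<l}\psi_ky''_k=\sum_{k<l}y_k\psi''_k-y_l\psi'_{l-1}. \tag{19}$$

**Step 3: short windows miss many examples.** Let $I$ be a set of at most $2Q-1$ steps. There is a set $U\subseteq\{1,\dots,N\}$ of $\lceil N/2\rceil$ examples that are not used in $I$. Let $e=\mathbf 1_U/\sqrt{|U|}$. For $i\le N$, the quantity $\frac Nn\langle e,g_i\rangle$ equals $-\vartheta$ if $i\notin U$, and is at most $\vartheta$ if $i\in U$.

Apply (19) to $y_k=\langle e,x_k\rangle$ and use (17). For every $\psi\ge0$ with $\psi_l=0$,

$$\begin{aligned}
\vartheta\Big(\sum_{k\in I}M_k\psi_k-\sum_{k\notin I}M_k\psi_k\Big)\le{}&L\sum_kM_k\psi_k\|x_k\|\\
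&+\sum_k|\psi''_k|\,\|x_k\|+|\psi'_{l-1}|\,\|x_l\|.
\end{aligned} \tag{20}$$

All sums here and below run over $1\le k<l$.

**Step 4: a formula for $z_l$.** Since $h>0$, we can define

$$\psi_k=h_lh_k\sum_{j=k}^{l-1}\frac{B_j}{h_jh_{j+1}}\ge0.$$

Then $\psi_l=0$, $\psi'_{l-1}=-1$ and $h_k\psi'_k-h'_k\psi_k=-h_l$. Put $\omega_k=M_k\psi_k$. The last identity gives

$$\psi''_k=-2\mu\omega_k\quad(1<k<l),\qquad\psi''_1=-2\mu\omega_1-h_l.$$

So $\psi$ is concave in $S$, and $\psi_k\le S_l-S_k$.

Let $\Omega=\sum_k\omega_k$ and $X=\sum_k\omega_k\|x_k\|$. Applying (19) to the constant sequence gives $h_l=1-2\mu\Omega$. Applying it to $z$ and using (17) gives

$$z_l=h_lR+\sum_k\omega_k\big(2\mu z_k-\partial_z\Phi(w_k)\big)\ge h_lR+\tfrac12\sqrt{\mu L}\,X. \tag{21}$$

**Step 5: a lower bound on $X$.** Call a step $k<l$ *near* if $\|x_k\|\le\varrho$, and *far* otherwise. Step $1$ is near. Let $1=k_0<\dots<k_m<l$ consist of every $Q$-th near step, and put $k_{m+1}=l$. Then $m+1\le2T/Q$.

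Let $\varphi^j$ be the hat function that equals $1$ at $k_j$, vanishes at the other nodes, and is linear in $S$ between nodes. Let $\tilde\psi=\sum_{j\le m}\psi_{k_j}\varphi^j$, and define

$$\psi^j=\psi_{k_j}\varphi^j+(\psi-\tilde\psi)\mathbf 1_{(k_j,k_{j+1})},\qquad0\le j\le m.$$

These functions sum to $\psi$, and they are nonnegative because $\psi$ is concave. The support of each contains at most $2Q-1$ near steps. We apply (20) to each $\psi^j$, with $I$ equal to those near steps. The last two terms of (20) have three contributions.

*The hats.* Nodes before $l$ are at least $Q$ steps apart, and $B$ is nonincreasing. Hence $S_l-S_{k_j}$ is at most $T/Q$ times the $S$-length of either interval adjacent to $k_j$. This also holds for the final interval, where the ratio is $1$. So both slopes of $\psi_{k_j}\varphi^j$ have magnitude at most $T/Q$. Its kinks before $l$ occur at near steps and have total magnitude at most $4T/Q$. All hats together contribute at most $8\varrho T^2/Q^2$.

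*The remainders.* Inside $(k_j,k_{j+1})$, the kinks of $\psi-\tilde\psi$ are $-2\mu\omega_k$. The two endpoint kinks of its restriction are nonnegative and have the same total magnitude. Endpoints before $l$ are near. So all remainders contribute at most $2\mu X+2\mu\varrho\Omega$.

*The final term.* Only $\psi^m$ has nonzero slope at $l-1$, and that slope is $-1$. This contributes $\|x_l\|$.

The far steps carry total $\omega$-weight at most $X/\varrho$. Summing (20) over $j$ therefore gives

$$\vartheta\Big(\Omega-\frac{2X}\varrho\Big)\le(L+2\mu)X+2\mu\varrho\Omega+\frac{8\varrho T^2}{Q^2}+\|x_l\|.$$

Using $2\mu\le L$, $L\varrho\le\vartheta/2$ and the value of $\varrho$, we get

$$\frac{3X}\varrho\ge\frac\Omega2-\frac1{8\mu}-\frac{\|x_l\|}\vartheta. \tag{22}$$

**Step 6: conclusion.** If $\|x_l\|>\vartheta/(32\mu)$, then $\|x_l\|\ge2\varrho$, and so $F(w_l)\ge L\varrho^2$.

Suppose instead that $\|x_l\|\le\vartheta/(32\mu)$. If $2\mu\Omega\le3/4$, then $h_l\ge1/4$. Otherwise (22) gives $X\ge\varrho/(96\mu)$. In either case, (21) yields

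$$z_l\ge\min\{R/4,\ \sqrt\kappa\,\varrho/192\}.$$

Since $F\ge\mu z^2/2$, this and (18) prove (8). The last inequality is preserved under weighted averaging, and $a\sqrt N/(50n\mu)<\vartheta/(32\mu)$. This proves the claim about averages. ∎

### F. Proof of Theorem 5

Use the notation of Section E with $N=n$ and $l=T+1$. By continuity, assume $\beta>0$. Note that $2Q\le n$. If one of the iterates $l-2Q,\dots,l$ has $\|x_k\|>\varrho$, its error exceeds $L\varrho^2/4$, and we are done.

Otherwise apply (20), whose proof did not use Definition 1. Take the hat with nodes $l-2Q$, $l-Q$, $l$ and peak value $S_l-S_{l-Q}$, and let $I$ be its support. Both slopes have magnitude at most $1$, so

$$(\vartheta-L\varrho)\sum_kM_k\psi_k\le4\varrho.$$

Let $\Gamma_j=1+\beta+\dots+\beta^{j-1}$. On the right half of the hat, $M_k\psi_k=\gamma\Gamma_{l-k}$. Hence $\gamma\sum_{j\le Q}\Gamma_j\le8\varrho/\vartheta$. Because $\Gamma_j/j$ is nonincreasing,

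$$\gamma\sum_{j\le T}\Gamma_j\le\frac{T^2}{Q^2}\cdot\frac{8\varrho}\vartheta=\frac1{8\mu}.$$

Equation (7) can be written as $h_k=1-2\mu\gamma\sum_{j<k}\Gamma_{k-j}h_j$. By induction, $3/4\le h_k\le1$ for all $k\le l$. The sequence is therefore non-overshooting, and (21) gives $z_l\ge3R/4$. Thus $F(w_l)\ge9\Delta_0/16$. ∎
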